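# Carving without a second stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data carving corrects for selection with the help of fresh samples, and its randomized relatives do so with added noise. We ask what can be learned when there is neither. The whole sample has passed an unknown filter based on its least-squares statistics, and passing may have had exponentially small probability. With Gaussian errors, even consistent estimation is then impossible. We show that this is nearly the only obstruction. In a linear model with an unknown positive error density, the effects can be recovered after every such selection if and only if an arithmetic condition holds. The condition fails only for Gaussian errors and, on lattice designs, for Gaussian densities multiplied by a periodic function. When it holds, one estimator, which uses neither the error law nor the selection rule, is root-$n$ consistent and has an asymptotically normal pivot given selection. No moments or smoothness are needed. For two-sample screening its intervals are asymptotically shortest, and we find that not knowing the error density carries a strict cost.

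## 1. Introduction

A finding that was reported because it looked promising is usually reassessed on new data. Carving (Fithian et al., 2014) pools the new samples with what selection has left in the pilot sample. Panigrahi (2019) showed that the Gaussian carved pivot remains valid for non-Gaussian data under rare alternatives, where the selection probability vanishes. Her carving theorems assume exponential moments and allow the standardized effect to lie at distance $o(n^{1/6})$ from the selection region.

Holdouts and randomization are the usual protection against rare selection. Without them, conditional intervals in the Gaussian model can have infinite expected length (Kivaranovic and Leeb, 2021). Tian and Taylor (2018) randomize to obtain consistent estimates and a selective central limit theorem (CLT). The recent methods of Perry et al. (2026) and Bakshi et al. (2026) also randomize. García Rasines and Young (2023) develop local asymptotics for non-Gaussian selection models. They keep the selection probability bounded away from zero, and point to holdouts and randomization as the sources of root-$n$ consistent estimators.

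In the model-free theory of carving, non-normality is an approximation error that grows as selection becomes rarer. Here we use it as a source of information. We begin with an example.

### 1.1. Screening: a pilot sample and nothing else

Two groups of equal size are labeled $x_i=\pm1$, and $y_i=x_i\beta+\xi_i$. The effect is reported only if $\sum_i x_iy_i>0$. Suppose that $\beta$ is a fixed negative number and the errors have light tails. Given selection, the difference of the group means is of order $1/n$ whatever the value of $\beta$. A pivot that sees the pilot only through this difference must rely on a second stage.

The rest of the pilot still records what happened. The two groups resemble samples from the error density, shifted by $\pm\beta$ and then exponentially tilted until their means agree. A tilted Laplace density keeps its cusp where it was, so $\beta$ can be read off. A tilted Gaussian density is a shifted Gaussian density, so $\beta$ is erased.

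### 1.2. A selected likelihood

We work with the linear model
$$y_i=x_i^T\beta_n+\xi_i,\qquad i=1,\dots,n.$$
The covariates $x_i=x_{i,n}\in\mathbb R^d$ are nonrandom, $d$ is fixed, and $(\beta_n)$ is any bounded sequence. The errors are i.i.d. with an unknown density $f$, which absorbs the intercept. The sample is selected with probability
$$w_n\Big(\sum_i y_i,\ \sum_i x_iy_i,\ \sum_i y_i^2\Big)\in[0,1],$$
where $w_n$ is an arbitrary measurable function. This covers screening by $z$-, $t$- or $F$-statistics, the LASSO, the elastic net, stepwise regression and information criteria.

Put $p_n=\mathbb E w_n$. The *selected law* $\tilde{\mathbb P}$ has density $w_n/p_n$ with respect to the law $\mathbb P$ of the sample. We make three assumptions.

- **(A1)** $|x_i|\le1$, and the empirical law $\mu_n$ of the covariates converges weakly to a law $\mu$ with nonsingular covariance.
- **(A2)** $|\log f(\xi)|\le C(1+|\xi|)^C$ for some $C$.
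- **(A3)** $p_n\ge e^{-C_0n}$ for some $C_0$.

Assumption (A2) allows Laplace, logistic, Student and Cauchy errors, as well as skewed and discontinuous densities. The constant $C_0$ may be arbitrarily large, so (A3) admits fixed effects on the wrong side of a threshold.

### 1.3. Recovering an effect after exponentially rare selection

**Question 1.** For which error laws can $\beta_n$ be recovered from the selected sample alone, after every selection satisfying (A3)? When recovery is possible, is there a valid root-$n$ pivot that uses neither $f$ nor $w_n$, and how much information is left?

Under (A3), selection can change the distribution of the errors by a fixed and unknown amount. Least-squares, rank and likelihood estimators can then all be inconsistent.

### 1.4. Towards inference without fresh samples: contributions

Theorems 1 and 3 give a necessary and sufficient condition for recovery, and Theorem 3 supplies the pivot. The main tool is Theorem 2, a transfer of the CLT to the selected law that needs no moments and no regularity of the selection region. Theorem 4 bounds the variance of the estimator. Theorem 5 shows that the bound is optimal in the example of Section 1.1, even for a statistician who knows the rule.

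Several ingredients have a history. That conditioning produces an exponential tilt is the Gibbs conditioning principle (Csiszár, 1984; Diaconis and Freedman, 1988). Conditional CLTs given a sum appear in Holst (1981), and Dey and Terlov (2021) obtain such results by Stein's method. With the shift known, our limiting model is the proportional likelihood ratio model of Luo and Tsai (2012). The estimator follows the generalized method of moments (Hansen, 1982), with a growing set of moments as in Newey (1988). Identification through non-normality goes back to Reiersøl (1950), in the errors-in-variables problem. All proofs are in the Appendix.

## 2. Tilts and shifts

The shifts of $f$ that can be mistaken for tilts form the set
$$\mathcal L_f=\{L\in\mathbb R:\ \log f(\cdot+L)-\log f(\cdot)\text{ is a.e. equal to an affine function}\}.$$

**Lemma 1.** Under (A2), $\mathcal L_f$ is a closed subgroup of $\mathbb R$, and it equals $\mathbb R$ if and only if $f$ is Gaussian. If $\mathcal L_f\ne\{0\}$, then $f$ is a Gaussian density times a periodic function bounded away from $0$ and $\infty$. In that case there is $\gamma>0$ such that $f(\xi+L)\propto e^{-\gamma L\xi}f(\xi)$ for every $L\in\mathcal L_f$.

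Our condition for recovery is the following.

- **(I)** There is no $\delta\ne0$ such that $\delta^T(x-x')\in\mathcal L_f$ for all $x,x'\in\operatorname{supp}\mu$.

If $f$ is not a Gaussian density times a periodic function, (I) holds for every design satisfying (A1). If $\mu$ has a density, (I) holds for every non-Gaussian $f$.

**Theorem 1.** Assume (A1) and (A2), with all $x_i\in\operatorname{supp}\mu$, and suppose that (I) fails. Then there are a one-sided threshold rule and two models, with distinct fixed slopes and with error densities that are translates of $f$, such that:

1. both models satisfy (A3);
2. no estimator of the slope is consistent under both selected laws.

## 3. A Stein approximation under the selected law

Assumptions (A1)–(A3) are in force throughout this section.

### 3.1. Preliminaries

Write $\partial$ for the derivative in $\xi$, and set
$$\tau(x,\xi)=(\xi,\ x\xi,\ \xi^2/2),\qquad v(x,\xi)=\partial\tau=(1,\ x,\ \xi).$$
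Both are column vectors in $\mathbb R^{d+2}$. For a given design and $\beta_n$, the weight $w_n$ is a function of $\sum_i\tau(x_i,\xi_i)$.

For the analysis only, list the points $(x_i,\xi_i)$ in a uniformly random order as $z_1,\dots,z_n$. Let $n_0=\lceil n^{9/10}\rceil$, $N=n-n_0$ and $\mathcal F_0=\sigma(z_1,\dots,z_{n_0})$. Denote by $\hat P_0$, $\hat P_1$ and $\hat P$ the empirical measures of the first $n_0$ points, the last $N$ points and all $n$ points.

An event holds *with high probability* (w.h.p.) if its $\tilde{\mathbb P}$-probability is at least $1-n^{-c}$ for some $c>0$ and all large $n$. We write $\tilde O(a_n)$ for a quantity bounded by $a_n$ times a nonrandom factor $n^{o(1)}$. Put
$$R_n=\log\log n,\qquad \Delta_n=n^{-3/7}.$$
Let $\mathcal D_n$ be the smooth functions of $(x,\xi)$ that vanish for $|\xi|>R_n$. Let $\|\varphi\|$ be the largest supremum, over $|x|\le2$ and $\xi\in\mathbb R$, of the absolute derivatives of $\varphi$ of orders $0$ to $d+2$.

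The next lemma is the only place in this section where (A3) is used.

**Lemma 2.** There are events $\mathcal E_n$, holding w.h.p., with two properties.

1. Along every sequence of outcomes in $\mathcal E_n$, the measures $\hat P$ are tight.
2. For a fixed nonnegative $\zeta\in C_c^\infty(\mathbb R)$ and a constant $c_0>0$, we have $\hat P(\zeta vv^T/f)\succeq2c_0I$ on $\mathcal E_n$ for all large $n$.

We now construct statistics whose mean is zero after any selection. Let $K=d+3$.

**Lemma 3.** Let $a_1,\dots,a_K$ be measurable functions of $(x,\xi)$ that are Lipschitz and compactly supported in $\xi$, uniformly in $x$. Let $U(z_1,\dots,z_K)$ be the determinant of the $K\times K$ matrix whose $j$-th row is
$$\big(\partial a_j,\ a_jv^T\big)/f\quad\text{evaluated at }z_j.$$
Then, for every ordered $K$-tuple $\mathcal I$ of distinct indices,
$$\tilde{\mathbb E}\big[U(z_{\mathcal I})\mid z_i,\ i\notin\mathcal I\big]=0.\tag{3.1}$$

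Panigrahi (2019) uses independence in a leave-one-out argument. Identity (3.1) takes the place of independence when a block is left out.

**Lemma 4.** Let $U$ be an $\mathcal F_0$-measurable kernel, bounded by a constant $L\ge1$, that satisfies (3.1) for tuples of indices exceeding $n_0$. Define
$$S=\sqrt N\,\hat P_1^{\otimes K}U,\qquad \dot U(z)=\frac{d}{ds}\Big|_{s=0}(\hat P_1+s\delta_z)^{\otimes K}U.$$
Then $\tilde{\mathbb E}S^2\le C_KL^2$ and, for all real $s$,
$$\Big|\tilde{\mathbb E}\big[(S-\mathrm is\,\hat P_1\dot U^2)\,e^{\mathrm isS}\big]\Big|\le C_K(1+s^2)L^3/\sqrt N.$$

### 3.2. A transfer of the CLT

**Theorem 2.** There are an $\mathcal F_0$-measurable vector $\vartheta_n\in\mathbb R^{d+2}$ and an $\mathcal F_0$-measurable measure $\alpha_n$ on the unit ball, with $|\vartheta_n|$ and $\alpha_n(1)$ bounded by a constant, such that
$$G_n(dx,d\xi)=\alpha_n(dx)\,e^{\vartheta_n^T\tau(x,\xi)}f(\xi)\,d\xi\tag{3.2}$$
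has the following properties.

(i) W.h.p., $\hat P\varphi-G_n\varphi=\tilde O(\Delta_n\|\varphi\|)$ simultaneously for all $\varphi\in\mathcal D_n$.

(ii) Let $\varphi_n\in\mathcal D_n$ be $\mathcal F_0$-measurable, with $\|\varphi_n\|=\tilde O(1)$. Suppose that w.h.p.
$$\int\varphi_ne^{\vartheta_n^T\tau}f\,d\xi=0\ \text{ for all }x,\qquad G_n(\varphi_n\tau)=0,\qquad G_n\varphi_n^2=1.$$
Then $\sqrt n\,\hat P\varphi_n\Rightarrow\mathcal N(0,1)$ under $\tilde{\mathbb P}$.

The tilt $\vartheta_n$ is random and need not converge. The measure $G_n$ may have infinite mass, since it is only tested against functions of compact support. This is why no moments are required.

## 4. A selective CLT for the effects

### 4.1. Undoing the tilt

Write $\vartheta_n=(\theta_n^0,\theta_n,\kappa_n)$. Then (3.2) has the form
$$\alpha(dx)\,e^{\theta^Tx\xi}\,h(\xi)\,d\xi,\qquad h(\xi)=e^{\theta^0\xi+\kappa\xi^2/2}f(\xi).\tag{4.1}$$
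Reweighting by $e^{-\theta^Tx\xi}$ makes covariates and errors independent again. We therefore search for a slope $b$ and a tilt $t$ that restore independence.

Fix a nonzero, nonnegative $\chi_0\in C_c^\infty(\mathbb R)$. Fix a countable set $\mathcal C\subset C_c^\infty(\mathbb R)$ such that every test function is a $C^1$-limit of members of $\mathcal C$ supported in a common compact set. Let $(u_j,\chi_j)_{j\ge1}$ list all pairs of a monomial in $x$ and a member of $\mathcal C$.

For $b,t\in\mathbb R^d$, put $r=y-b^Tx$ and
$$M(u\chi)=\frac1n\sum_{i=1}^ne^{-t^Tx_ir_i}u(x_i)\chi(r_i).$$
Our moments, and their derivatives with respect to the empirical measure, are
$$m_j(b,t)=M(u_j\chi_j)M(\chi_0)-M(u_j\chi_0)M(\chi_j),$$
$$\phi_j(x,r)=e^{-t^Txr}\big\{M(\chi_0)u_j\chi_j+M(u_j\chi_j)\chi_0-M(\chi_j)u_j\chi_0-M(u_j\chi_0)\chi_j\big\}.$$

Let $k_n$ be the largest $k\le R_n$ such that $\chi_0,\dots,\chi_k$ are supported in $[-R_n,R_n]$, and such that these functions and $u_1,\dots,u_k$ (on $|x|\le2$) have derivatives of orders $0$ to $d+3$ bounded by $R_n$. Then $k_n\to\infty$. Write $m$ and $\phi$ for the vectors of the first $k_n$ components.

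**Step 1.** Let $(\tilde b,\tilde t)$ be a measurable minimizer over $\mathbb R^{2d}$ of
$$|m(b,t)|+n^{-1/3}(|b|+|t|).$$

**Step 2.** At $(\tilde b,\tilde t)$, compute
$$\hat D=\frac{\partial m}{\partial(b,t)},\qquad \hat\Sigma=\frac1n\sum_i\phi(x_i,r_i)\phi(x_i,r_i)^T,\qquad \hat\Omega=\hat\Sigma+\frac{I}{\log n}.$$
Let $\hat\Gamma$ be the first $d$ rows of $(\hat D^T\hat\Omega^{-1}\hat D)^{-1}\hat D^T\hat\Omega^{-1}$, and set
$$\hat\beta=\tilde b-\hat\Gamma\,m(\tilde b,\tilde t),\qquad \hat V=\hat\Gamma\hat\Sigma\hat\Gamma^T.$$
If these quantities are undefined or $\hat V$ is singular, take $(\hat\beta,\hat V)=(0,I)$.

For a measure $P$ on pairs $(x,\xi)$, write $m_j(P;\delta,t)$ for the same moment computed under $P$ with $r=\xi-\delta^Tx$. Thus $m_j(b,t)=m_j(\hat P;b-\beta_n,t)$.

**Lemma 5.** Assume (A1), (A2) and (I). Let $G$ have the form (4.1), with $\alpha$ finite and equivalent to $\mu$. Then $(0,\theta)$ is the only common zero of the functions $m_j(G;\cdot,\cdot)$. For some $j_0$, the Jacobian of $(m_1,\dots,m_{j_0})$ at this point has rank $2d$.

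### 4.2. Validity of the pivot

**Theorem 3.** Assume (A1)–(A3) and (I). Under the selected law, $\hat V$ is bounded by a constant w.h.p., and
$$\sqrt n\,\hat V^{-1/2}(\hat\beta-\beta_n)\Rightarrow\mathcal N(0,I_d).$$

The theorem holds along every sequence of rules. The convergence is therefore uniform over all rules satisfying (A3) with a given $C_0$, and over bounded sets of effects.

**Example 4.1. Selective reporting of a difference in means.** In Section 1.1, condition (I) says that $\mathcal L_f=\{0\}$. Any fixed threshold on the $z$- or $t$-statistic satisfies (A3). Indeed, for large $n$ it is passed whenever all $x_iy_i\in[1,2]$, an event of probability at least $c^n$. So $\hat\beta\pm1.96(\hat V/n)^{1/2}$ has asymptotic conditional coverage $95\%$ at every fixed effect, of either sign.

**Example 4.2. Sequence models.** Let $y_i=\beta_n+\xi_i$ with $f$ symmetric, and let selection depend on the sample mean and variance. Put $x_i=(-1)^i$. Then $x_iy_i=x_i\beta_n+x_i\xi_i$ follows our model, and the rule has the required form. For independent arrays screened by the largest-effects or Benjamini–Hochberg rules of Panigrahi (2019), integrating out the other arrays gives a function $w_n$. It never has to be computed.

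**Example 4.3. Regression.** The event that the elastic net selects a set $E$ depends on the response only through $\sum y_i$ and $\sum x_iy_i$. If the event satisfies (A3), Theorem 3 gives confidence ellipsoids for $\beta_n$ conditional on it. The best linear coefficients in model $E$ are known linear functions of $\beta_n$, so they are covered too.

## 5. Left-over information

In this section $f$ is locally absolutely continuous, and $\ell=-f'/f$. Let $G$ be a probability measure of the form (4.1) with $\ell\in L^2(G)$. Let $\mathcal S$ be the space of functions in $L^2(G)$ of the form $a(x)+c(\xi)+\gamma^Tx\xi$. Define the matrix $J(G)$ by
$$\eta^TJ(G)\eta=\inf_{s\in\mathcal S}G\big[(\eta^Tx\,\ell(\xi)-s)^2\big].$$
It measures the part of the score that is neither additive nor bilinear in $(x,\xi)$.

**Theorem 4.** In the setting of Theorem 3, suppose that $\hat P$ converges weakly, in $\tilde{\mathbb P}$-probability, to a nonrandom $G$ with $\ell\in L^2(G)$. Then $G$ has the form (4.1), $J(G)$ is positive definite, and for every $\eta$,
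$$\eta^T\hat V\eta\le\eta^TJ(G)^{-1}\eta+o_{\tilde{\mathbb P}}(1).$$

**Remark 1.** Theorems 2–4 hold with the same proofs for error densities $f_n$ such that $\sup|\log f_n-\log f|\to0$. One uses $f_n$ at sample size $n$ and $f$ in all limits.

We return to Section 1.1, with $\beta<0$ fixed and the rule $\sum x_iy_i>0$. Let $\Lambda$ be the cumulant generating function of $f$. Assume that
$$\Lambda'(\theta)-\Lambda'(-\theta)=-2\beta,\qquad \int(1+\ell^2)e^{\bar\theta|\xi|}f\,d\xi<\infty,\qquad\text{for some }0<\theta<\bar\theta.\tag{5.1}$$
Laplace and logistic errors satisfy (5.1) for every $\beta<0$. Put
$$g_\pm(\xi)=e^{\pm\theta\xi-\Lambda(\pm\theta)}f(\xi),\qquad G=\tfrac12(\delta_1\otimes g_++\delta_{-1}\otimes g_-).$$
For $c\in C_c^\infty(\mathbb R)$, let $\tilde{\mathbb P}_{s,c}$ be the selected law with slope $\beta+s/\sqrt n$ and error density proportional to $e^{sc/\sqrt n}f$.

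**Theorem 5.** Let $f$ be non-Gaussian and satisfy (A2) and (5.1).

(a) Each sequence $\tilde{\mathbb P}_{s,c}$ satisfies (A3), and $\hat P\Rightarrow G$ in probability under it. Moreover,
$$J(G)=\min_{a,\gamma\in\mathbb R}\int(\ell(\xi)-a-\gamma\xi)^2\,\frac{2g_+g_-}{g_++g_-}\,d\xi.\tag{5.2}$$

(b) For each $c$, the family $(\tilde{\mathbb P}_{s,c})_{s\in\mathbb R}$ is locally asymptotically normal with information
$$J_c=\min_{a(\cdot),\gamma}G\big[(x\ell(\xi)+c(\xi)-a(x)-\gamma x\xi)^2\big].$$
We have $\inf_cJ_c=J(G)<J_0$.

(c) Suppose that a sequence of intervals has asymptotic coverage at least $1-\epsilon$ under every $\tilde{\mathbb P}_{s,c}$. Suppose also that its length is at most $2l/\sqrt n$ with $\tilde{\mathbb P}$-probability tending to one. Then
$$l\ge\Phi^{-1}(1-\epsilon/2)\,J(G)^{-1/2}.$$
If $\mathcal L_f=\{0\}$, the intervals $\hat\beta\pm\Phi^{-1}(1-\epsilon/2)(\hat V/n)^{1/2}$ meet both requirements for every $l$ strictly above this bound.

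The number $J_0$ is the information when $f$ is known. Without selection, a two-sample shift can be estimated equally well whether or not $f$ is known (Stein, 1956; Bickel, 1982). The strict inequality in (b) shows that exponentially rare selection separates the two information bounds.

## 6. Concluding perspectives and future directions

Selection on least-squares statistics tilts a sample, while an effect shifts it. The two can be separated at the parametric rate unless the error law makes them coincide. In this regime the Gaussian model is a degenerate case.

Some structure on the errors is unavoidable. If a single sample has a completely unrestricted law, the proof of Theorem 1 applies to two exponential tilts of any density with Gaussian tails, and the mean cannot be estimated consistently. We have used identically distributed errors in regression and symmetry in the sequence model.

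Our results are pointwise in $f$, and the information becomes small near the Gaussian. The slow growth of $k_n$ was chosen for the proof, and we make no claim about small samples. The lower bound is proved only for two-sample screening. Growing dimension and data-driven choices of the moments remain open.

## References

Bakshi, S., L. Gao, Z. Gao, and S. Panigrahi (2026). Flexible inference for winners with conditional validity. arXiv:2607.18545.

Bickel, P. J. (1982). On adaptive estimation. *Annals of Statistics* 10, 647–671.

Bobkov, S. G. and F. Götze (2024). Berry–Esseen bounds in local limit theorems. arXiv:2407.20744.

Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability* 12, 768–793.

Dey, P. S. and G. Terlov (2021). Stein's method for conditional central limit theorem. arXiv:2109.09274.

Diaconis, P. and D. Freedman (1988). Conditional limit theorems for exponential families and finite versions of de Finetti's theorem. *Journal of Theoretical Probability* 1, 381–410.

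Fithian, W., D. Sun, and J. Taylor (2014). Optimal inference after model selection. arXiv:1410.2597.

García Rasines, D. and G. A. Young (2023). Local asymptotics of selection models with applications in Bayesian selective inference. arXiv:2311.08365, revised 2026.

Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. *Econometrica* 50, 1029–1054.

Holst, L. (1981). Some conditional limit theorems in exponential families. *Annals of Probability* 9, 818–830.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research* 6, 695–709.

Kivaranovic, D. and H. Leeb (2021). On the length of post-model-selection confidence intervals conditional on polyhedral constraints. *Journal of the American Statistical Association* 116, 845–857.

Luo, X. and W. Y. Tsai (2012). A proportional likelihood ratio model. *Biometrika* 99, 211–222.

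Newey, W. K. (1988). Adaptive estimation of regression models via moment restrictions. *Journal of Econometrics* 38, 301–339.

Panigrahi, S. (2019). Carving model-free inference. arXiv:1811.03142, version of January 2019.

Perry, R., S. Panigrahi, and D. Witten (2026). Post-selection inference for penalized M-estimators via score thinning. arXiv:2601.13514.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18, 375–389.

Stein, C. (1956). Efficient nonparametric testing and estimation. *Proceedings of the Third Berkeley Symposium* 1, 187–195.

Tian, X. and J. Taylor (2018). Selective inference with a randomized response. *Annals of Statistics* 46, 679–710.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

## Appendix

### A. Proofs in Section 2

**Proof of Lemma 1.** The group property is immediate. The set is closed because translation is continuous in $L^1_{\rm loc}$ and the affine functions form a closed subspace.

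Let $0\ne L_0\in\mathcal L_f$. Choose a polynomial $Q$ of degree at most two with the same increments over $L_0$ as $\log f$. Then $\log f-Q$ is periodic, and it is bounded by (A2). Integrability of $f$ forces $Q''=-\gamma<0$.

For any $L\in\mathcal L_f$, the increment of $\log f-Q$ over $L$ is affine and bounded, hence constant. Iterating shows that the constant is zero. This gives $f(\xi+L)\propto e^{-\gamma L\xi}f(\xi)$. If $\mathcal L_f=\mathbb R$, then $\log f-Q$ is invariant under all translations, so $f$ is Gaussian. The converse is clear. ∎

**Proof of Theorem 1.** Let $\delta$ violate (I). Since $\mu$ is nondegenerate, $\mathcal L_f\ne\{0\}$. Fix $x_0\in\operatorname{supp}\mu$ and put
$$L_i=\delta^T(x_i-x_0)\in\mathcal L_f,\qquad S=\sum_iL_iy_i.$$
For $k=0,1,2$, let $\mathbb P^{(k)}$ be the model $y_i=-kL_i+\xi_i$. It has slope $-k\delta$ and a translate of $f$ as its error density. By Lemma 1, $d\mathbb P^{(k)}/d\mathbb P^{(0)}\propto e^{-k\gamma S}$.

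Under $\mathbb P^{(0)}$, the mean and variance of $S$ are $O(n)$. Choose an interval $(s_n,s_n+1]$ whose probability $q_n$ is at least half the supremum over all such intervals. Chebyshev's inequality gives $q_n\ge cn^{-1/2}$ and $s_n=O(n)$. Select when $S>s_n$. For $k=1,2$,
$$e^{-k\gamma}q_n\le\nu_k:=\mathbb E^{(0)}\big[e^{-k\gamma(S-s_n)}1_{\{S>s_n\}}\big]\le\frac{2q_n}{1-e^{-k\gamma}}.$$
The selection probability is $\nu_ke^{-k\gamma s_n}/\mathbb E^{(0)}e^{-k\gamma S}$. It satisfies (A3) because $f$ has Gaussian tails and the $L_i$ are bounded.

Finally, $d\tilde{\mathbb P}^{(2)}/d\tilde{\mathbb P}^{(1)}\le\nu_1/\nu_2=O(1)$. An estimator that converges to $-\delta$ under $\tilde{\mathbb P}^{(1)}$ therefore does so under $\tilde{\mathbb P}^{(2)}$ as well, where the slope is $-2\delta$. ∎

### B. Proofs in Section 3

**Proof of Lemma 2.** For bounded $\varphi$, independence and the inequality of arithmetic and geometric means give $\mathbb Ee^{n\hat P\varphi}\le\{(\mu_n\otimes f)e^\varphi\}^n$. By Markov's inequality and (A3), the bound
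$$\hat P\varphi\le\log(\mu_n\otimes f)e^\varphi+C_0+1\tag{B.1}$$
fails with $\tilde{\mathbb P}$-probability at most $e^{-n}$.

Choose $\rho_j$ with $\mathbb P(|\xi_1|>\rho_j)\le e^{-j}$. Form one sequence containing all the functions $j1_{\{|\xi|>\rho_j\}}$ and a uniformly dense subset of the continuous functions with compact support. Let $\mathcal E_n$ be the event that (B.1) holds for the first $n$ members. Its probability is at least $1-ne^{-n}$.

On $\mathcal E_n$ we have $\hat P(|\xi|>\rho_j)\le(C_0+2)/j$ for all large $n$, which gives tightness. Every limit $G$ obeys the same bound and has $x$-marginal $\mu$. By (B.1) and the variational formula for relative entropy, $\mathrm{KL}(G\,\|\,\mu\otimes f)\le C_0+1$. In particular $G\ll\mu\otimes f$.

Take $\zeta=1$ on $[-\rho_j,\rho_j]$, with $j$ large. Suppose that $G(\zeta(a^Tv)^2)=0$ for a unit vector $a=(a_0,a_1,a_2)$. Absolute continuity forces $a_2=0$. Then
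$$\int(a_0+a_1^Tx)^2d\mu\le2(C_0+2)/j,$$
which contradicts (A1) once $j$ is large. Thus $G(\zeta vv^T)\succ0$ for every limit $G$. A subsequence argument gives a uniform lower bound on $\mathcal E_n$. Since $f$ is bounded on the support of $\zeta$, the claim follows. ∎

**Proof of Lemma 3.** Condition on the ordering and on all errors outside $\mathcal I$, and relabel $\mathcal I$ as $1,\dots,K$. The remaining errors have density proportional to $H(T)\prod_jf(\xi_j)$, where $T=\sum_{j\le K}\tau(z_j)$ and $H$ is bounded and measurable.

Put $A=\prod_ja_j(z_j)$ and $F_j=(-1)^{j+1}\det[v(z_l)^T]_{l\ne j}$. Expanding along the first column gives
$$U\prod_jf(\xi_j)=\sum_jF_j\,\frac{\partial A}{\partial\xi_j}=\operatorname{div}(AF),$$
because $F_j$ does not depend on $\xi_j$. For each coordinate $T_l$ of $T$,
$$F\cdot\nabla T_l=\det\big[v_l(z_j),\ v(z_j)^T\big]_{j\le K}=0,$$
since a column is repeated.

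Integration by parts now gives $\int\operatorname{div}(AF)\,H(T)\,d\xi=0$ for every smooth $H$. Hence the image under $T$ of the finite signed measure $\operatorname{div}(AF)\,d\xi$ is zero. The integral therefore vanishes for every bounded measurable $H$. ∎

**Proof of Lemma 4.** Let $S'=N^{1/2-K}\sum_{\mathcal I}U(z_{\mathcal I})$, summed over tuples of distinct indices exceeding $n_0$. Then $|S-S'|\le CL/\sqrt N$. Let $S'_{\mathcal I}$ be the part of $S'$ formed by tuples disjoint from $\mathcal I$. Counting tuples gives
$$S'-S'_{\mathcal I}=N^{-1/2}\sum_{i\in\mathcal I}\dot U(z_i)+O(LN^{-3/2})=O(LN^{-1/2}).\tag{B.2}$$
By (3.1), for any continuous $g$,
$$\tilde{\mathbb E}[S'g(S')]=N^{1/2-K}\sum_{\mathcal I}\tilde{\mathbb E}\big[U(z_{\mathcal I})\{g(S')-g(S'_{\mathcal I})\}\big].$$
Taking $g(y)=y$ proves the second-moment bound.

For $g(y)=e^{\mathrm isy}$, the term in braces equals $\mathrm is(S'-S'_{\mathcal I})e^{\mathrm isS'}+O(s^2L^2/N)$. Substitute (B.2) and use
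$$N^{-K}\sum_{\mathcal I}U(z_{\mathcal I})\sum_{i\in\mathcal I}\dot U(z_i)=\hat P_1\dot U^2+O(L^2/N).$$
This proves the second bound for $S'$. Replacing $S'$ by $S$ costs $O((1+s^2)L^3/\sqrt N)$. ∎

**Proof of Theorem 2.**

*The tilt.* For a fixed bounded $\varphi$, the variance formula for sampling without replacement gives
$$\tilde{\mathbb E}|(\hat P_0-\hat P_1)\varphi|\le Cn^{-9/20}\sup|\varphi|.\tag{B.3}$$
By Markov's inequality, a nonnegative variable with mean $\tilde O(n^{-9/20})$ is at most $\Delta_n$ w.h.p.

Put $B=\zeta v$ and $H_l=\hat P_l(Bv^T/f)$ for $l=0,1$. Define
$$\vartheta_n=-H_0^{-1}\hat P_0(\partial B/f)$$
if $H_0\succeq c_0I$, and $\vartheta_n=0$ otherwise. This is a weighted score-matching estimate in the sense of Hyvärinen (2005), and it is bounded. Write $q=\vartheta_n^T\tau$ and define the Stein operator
$$\mathcal Aa=(\partial a+a\,v^T\vartheta_n)/f.$$
When $H_0\succeq c_0I$ we have $\hat P_0\mathcal AB=0$. By Lemma 2 and (B.3), w.h.p.
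$$H_0,H_1\succeq c_0I,\qquad H_1-H_0=O(\Delta_n),\qquad \hat P_1\mathcal AB=O(\Delta_n).\tag{B.4}$$
By (A2), the functions $e^{\pm q}$ and $f^{\pm1}$ are $\tilde O(1)$ on $|\xi|\le R_n$.

*The determinant.* Call $a$ *admissible* if it is $\mathcal F_0$-measurable, vanishes for $|\xi|>R_n$, and has Lipschitz constant $\tilde O(1)$ in $\xi$. Let $U_a$ be the kernel of Lemma 3 built from $a$ and the components of $B$. It is bounded by $\tilde O(1)$. Multilinearity in the rows and one column operation give
$$\hat P_1^{\otimes K}U_a=\det\begin{pmatrix}\hat P_1\mathcal Aa&\hat P_1(av^T/f)\\ \hat P_1\mathcal AB&\hat P_1(Bv^T/f)\end{pmatrix}.\tag{B.5}$$
The same identity holds for any finite measure in place of $\hat P_1$. On the event (B.4), expansion along the first column yields the first bound below. Lemma 4 yields the second:
$$|\hat P_1\mathcal Aa|\le C|\hat P_1^{\otimes K}U_a|+\tilde O(\Delta_n),\qquad \tilde{\mathbb E}|\hat P_1^{\otimes K}U_a|=\tilde O(n^{-1/2}).\tag{B.6}$$

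*The Stein equation.* For bounded $\varphi$ vanishing on $|\xi|>R_n$, put
$$Z_\varphi(x)=\int\varphi\,e^qf\,d\xi,\qquad \Pi\varphi=\zeta Z_\varphi/Z_\zeta,\qquad a_\varphi=e^{-q}\int_{-\infty}^{\xi}(\varphi-\Pi\varphi)e^qf.$$
For large $n$, the function $a_\varphi$ vanishes for $|\xi|>R_n$ and has Lipschitz constant $\tilde O(\sup|\varphi|)$. It solves $\mathcal Aa_\varphi=\varphi-\Pi\varphi$.

Define $\alpha_n(u)=\hat P_0(u\zeta/Z_\zeta)$. This measure has bounded mass, and $G_n\varphi=\hat P_0\Pi\varphi$. Therefore
$$\hat P\varphi-G_n\varphi=\frac{n_0}{n}(\hat P_0-\hat P_1)\varphi+\hat P_1\mathcal Aa_\varphi+(\hat P_1-\hat P_0)\Pi\varphi.\tag{B.7}$$

*Part (i).* Let $E_\omega(z)=e^{\mathrm i\omega^Tz}1_{\{|\xi|\le R_n\}}$ for $\omega\in\mathbb R^{d+1}$. Multiply $\varphi\in\mathcal D_n$ by a fixed smooth cutoff in $x$ and apply Fourier inversion. On $|x|\le1$ this gives
$$\varphi=\int c_\varphi(\omega)E_\omega\,d\omega,\qquad |c_\varphi(\omega)|\le CR_n\|\varphi\|(1+|\omega|)^{-d-2}.$$
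Apply (B.3) and (B.6) to the real and imaginary parts of $E_\omega$. The bounds are uniform in $\omega$. Integrate them against $(1+|\omega|)^{-d-2}$ and then use Markov's inequality. We find that w.h.p., simultaneously for all $\varphi\in\mathcal D_n$,
$$|(\hat P_0-\hat P_1)\varphi|+|\hat P_1\mathcal Aa_\varphi|=\tilde O(\Delta_n\|\varphi\|).$$
Since $\Pi\varphi\in\mathcal D_n$ and $\|\Pi\varphi\|=\tilde O(\|\varphi\|)$, (B.7) proves (i). The same bound holds for $\hat P_1$ in place of $\hat P$, and
$$(\hat P-\hat P_1)\varphi=\tilde O(n^{-1/10}\Delta_n\|\varphi\|).\tag{B.8}$$

*Part (ii).* Put $a=a_{\varphi_n}$, so that $\mathcal Aa=\varphi_n$ w.h.p. The components of $\tau a$ are admissible, and
$$av/f=\mathcal A(\tau a)-\tau\mathcal Aa.$$
By (B.6), part (i) and $G_n(\tau\varphi_n)=0$, we get $\hat P_1(av/f)=\tilde O(\Delta_n)$ w.h.p. Also $\hat P_1\varphi_n=\tilde O(\Delta_n)$. Hence every entry in the first row and first column of (B.5) is $\tilde O(\Delta_n)$. So is every cofactor, except the upper-left cofactor $\det H_1$.

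Apply Lemma 4 to $U=U_a/\det H_0$, taken to be zero unless $H_0\succeq c_0I$. Expanding (B.5) and its derivative gives, w.h.p.,
$$S=\sqrt N\,\hat P_1\varphi_n+\tilde O(\sqrt n\Delta_n^2),\qquad \sup|\dot U-\varphi_n|=\tilde O(\Delta_n).$$
By part (i), $\hat P_1\dot U^2=1+\tilde O(\Delta_n)$ w.h.p. This variable is always $\tilde O(1)$, and the exceptional probability is at most $n^{-c}$. Thus $\tilde{\mathbb E}|\hat P_1\dot U^2-1|\to0$.

Lemma 4 now shows that $\psi_n(s)=\tilde{\mathbb E}e^{\mathrm isS}$ satisfies $\psi_n'(s)=-s\psi_n(s)+o(1)$, locally uniformly in $s$. Therefore $S\Rightarrow\mathcal N(0,1)$. Since $1/10+3/7>1/2$, (B.8) lets us replace $\hat P_1$ by $\hat P$. ∎

### C. Proofs in Section 4

We first record three identities. Let $G$ have the form (4.1), and write $h(\chi)=\int\chi h$. At $(\delta,t)=(0,\theta)$ we have $M(u\chi)=\alpha(u)h(\chi)$. Hence $m_j=0$, and
$$\phi_j=e^{-\theta^Tx\xi}\,\tilde u_j(x)\tilde\chi_j(\xi),\qquad \tilde u=\alpha(1)u-\alpha(u),\quad \tilde\chi=h(\chi_0)\chi-h(\chi)\chi_0.\tag{C.1}$$
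Since $\alpha(\tilde u)=h(\tilde\chi)=0$,
$$\int\phi_je^{\theta^Tx\xi}h\,d\xi=0\ \text{ for all }x,\qquad G[\phi_j\,c(\xi)]=0\ \text{ for all locally integrable }c.\tag{C.2}$$
The chain rule gives
$$\nabla_\delta m_j=-G[x\,\partial\phi_j],\qquad \nabla_tm_j=-G[x\xi\,\phi_j].\tag{C.3}$$

**Proof of Lemma 5.** Suppose that all $m_j$ vanish at $(\delta,t)$. Under the reweighted measure, the density of $r$ at covariate value $x$ is proportional to
$$k_x(r)=e^{(\theta-t)^Txr}h(r+\delta^Tx).$$
Polynomials determine finite signed measures on the ball. So, for each $\chi\in\mathcal C$, the ratio $\int\chi k_x/\int\chi_0k_x$ is $\alpha$-a.e. constant in $x$. It follows that $k_x\propto k_{x'}$ for almost all pairs $x,x'$.

Taking logarithms gives $\delta^T(x-x')\in\mathcal L_f$ for these pairs. As $\mathcal L_f$ is closed, this extends to all of $\operatorname{supp}\mu$, and (I) gives $\delta=0$. Then $(\theta-t)^Tx$ is a.e. constant, so $t=\theta$.

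Next let $(\dot\delta,\dot t)$ be orthogonal to all the gradients at $(0,\theta)$. By (C.1), (C.3), linearity and density,
$$\alpha(\tilde u\,\dot\delta^Tx)\int\tilde\chi'h+\alpha(\tilde u\,\dot t^Tx)\int\xi\tilde\chi h=0$$
for all $\alpha$-centered polynomials $\tilde u$ and all test functions $\tilde\chi$ with $\int\tilde\chi h=0$.

If $\dot\delta\ne0$, take $\tilde u$ to be the centered version of $\dot\delta^Tx$. Then $h'=(c_1+c_2\xi)h$ in the sense of distributions. So $f$ is Gaussian, contrary to (I). Hence $\dot\delta=0$, and taking the centered version of $\dot t^Tx$ gives $\dot t=0$. The gradients thus span $\mathbb R^{2d}$, and finitely many of them do. ∎

**Proof of Theorem 3.** Call an outcome *good* if $\mathcal E_n$ and the bound of Theorem 2(i) hold. Every sequence of good outcomes has a subsequence along which $\vartheta_n$, $\alpha_n$ and $\hat P$ converge. By Theorem 2(i), the limit $G$ of $\hat P$ has the form (4.1). Its $x$-marginal is $\mu$, so $\alpha$ is equivalent to $\mu$ and Lemma 5 applies.

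For each fixed $j$, both $m_j(\hat P;\cdot)$ and $m_j(G_n;\cdot)$ converge to $m_j(G;\cdot)$ along the subsequence, locally uniformly and with their derivatives. The $O(\cdot)$ bounds that we prove along all such subsequences hold uniformly over good outcomes for large $n$.

*The preliminary estimate.* A star denotes a quantity computed from $G_n$ at $(0,\theta_n)$. Starred quantities are $\mathcal F_0$-measurable. The vector $m$ is a quadratic form in the measure, and $m^*=0$ and $G_n\phi^*=0$. Theorem 2(i) therefore gives
$$m(\beta_n,\theta_n)=\hat P\phi^*+\tilde O(\Delta_n^2)=\tilde O(\Delta_n).\tag{C.4}$$
Compare the criterion of Step 1 at its minimizer with its value at $(\beta_n,\theta_n)$. This shows that $(\tilde b,\tilde t)$ is bounded and $|m(\tilde b,\tilde t)|=O(n^{-1/3})$.

By the uniqueness in Lemma 5, $(\tilde b-\beta_n,\tilde t-\theta_n)\to0$. The rank statement, applied to the first $j_0$ moments, then gives
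$$|\tilde b-\beta_n|+|\tilde t-\theta_n|=O(n^{-1/3}).\tag{C.5}$$

*The expansion.* By Lemma 5, the smallest singular value of $D^*$ is bounded below. The eigenvalues of $\Omega^*$ lie between $1/\log n$ and $\tilde O(1)$. On bounded sets of $(b,t)$, the first two derivatives of $m$ and the first derivatives of $\hat\Sigma$ are $\tilde O(1)$. Theorem 2(i) and (C.5) now show that $\hat D$, $\hat\Sigma$, $\hat\Gamma$ and $\hat V$ differ from their starred versions by $\tilde O(n^{-1/3})$.

Since $\hat\Gamma\hat D=(I,0)$, Taylor's formula and (C.4) give
$$\hat\beta-\beta_n=-\hat\Gamma m(\beta_n,\theta_n)+\tilde O(n^{-2/3})=\hat P\varphi^*+\tilde O(n^{-2/3}),\tag{C.6}$$
where $\varphi^*=-\Gamma^*\phi^*$. From $\Gamma^*D^*=(I,0)$ and (C.3),
$$G_n[\partial\varphi^*\,x^T]=I,\qquad G_n[\varphi^*\,\xi x^T]=0,\qquad V^*=G_n[\varphi^*\varphi^{*T}].\tag{C.7}$$
Together with (C.2), this shows that $\varphi^*$ satisfies both orthogonality conditions of Theorem 2(ii).

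*The variance.* For a unit vector $\eta$, the minimum-variance property of generalized least squares gives
$$\eta^TV^*\eta\le\eta^T\Gamma^*\Omega^*\Gamma^{*T}\eta=\min\{c^T\Omega^*c:\ D^{*T}c=-(\eta,0)\}.\tag{C.8}$$
There is a bounded feasible $c$ supported on the first $j_0$ coordinates. Hence $V^*$ and $\hat V$ are bounded.

For a lower bound, put $\varphi=\eta^T\varphi^*$. Use (C.7), the identity $\int(\partial\varphi)^2d\xi=-\int\varphi\,\partial^2\varphi\,d\xi$, the Cauchy–Schwarz inequality, and the bounds on $(e^qf)^{\pm1}$. They give
$$1=G_n[\eta^Tx\,\partial\varphi]\le\tilde O(1)\,(G_n\varphi^2)^{1/4}.$$
Thus $(V^*)^{-1}=\tilde O(1)$.

Apply Theorem 2(ii) to $\eta^T(V^*)^{-1/2}\varphi^*$, set to zero on the $\mathcal F_0$-measurable event where the preceding bounds on starred quantities fail. By (C.6) and the Cramér–Wold device,
$$\sqrt n\,(V^*)^{-1/2}(\hat\beta-\beta_n)\Rightarrow\mathcal N(0,I_d).$$
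Finally, $\hat V^{-1/2}(V^*)^{1/2}=I+\tilde O(n^{-1/3})$ w.h.p. ∎

### D. Proofs in Section 5

**Proof of Theorem 4.** After discarding events of vanishing probability, we may assume that $\hat P\Rightarrow G$ along every sequence of good outcomes. The previous proof shows that $G$ has the form (4.1). Let $\phi_j$ be the functions (C.1) for $G$, and put
$$\mathcal T=\{\varphi\in\operatorname{span}(\phi_j):\ G[x\xi\varphi]=0\}.$$
For $\varphi\in\mathcal T$, integration by parts and (C.2) give $G[x\,\partial\varphi]=G[x\ell\varphi]$.

Suppose that $\varphi=\sum_jc_j\phi_j\in\mathcal T$ satisfies $G[x\ell\varphi]=\eta$. By Lemma 5, changing the first $j_0$ coefficients by $o(1)$ makes $c$ feasible in (C.8). Therefore
$$\limsup\eta^T\hat V\eta\le\inf\{G\varphi^2:\ \varphi\in\mathcal T,\ G[x\ell\varphi]=\eta\}.\tag{D.1}$$
By Lemma 5 again, the constraint can be met for every $\eta$.

We claim that $\mathcal T^\perp=\mathcal S$. On bounded sets of $\xi$, the measure $G$ is comparable to $\alpha\otimes d\xi$. So the additive components of a member of $\mathcal S$ are separately locally integrable, and (C.2) gives $\mathcal S\subset\mathcal T^\perp$.

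Conversely, let $s\perp\mathcal T$. By linear algebra there is $\gamma$ such that $s_1=s-\gamma^Tx\xi$ is orthogonal to every $\phi_j$. Let $\mathsf E_x$ average over $x$ with weight $\alpha$, and let $\mathsf E_\xi$ average over $\xi$ with weight $\chi_0h$. By (C.1), the function $(1-\mathsf E_x)(1-\mathsf E_\xi)s_1$ integrates to zero against every $u_j\chi_jh\,d\xi\,d\alpha$. It therefore vanishes a.e. Thus $s_1$ is additive and $s\in\mathcal S$.

It follows that $J(G)$ is the Gram matrix of the projection of $x\ell$ onto the closure of $\mathcal T$. It is positive definite because every $\eta$ is feasible. The right side of (D.1) then equals $\eta^TJ(G)^{-1}\eta$. ∎

**Proof of Theorem 5.** We use the following case of Theorem 1.1 of Bobkov and Götze (2024). Consider $k$ i.i.d. variables with mean zero, variance one, density at most $M$ and third absolute moment $b_3$. The density of their normalized sum is uniformly within $CM^2b_3/\sqrt k$ of the standard normal density.

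*A tilted family.* Group the data into $n/2$ independent pairs $(y_+,y_-)$. Put $Y=y_+-y_-$, so that the rule is $S=\sum Y_i>0$. For small $t$, take slope $\beta+t$ and error density proportional to $e^{tc}f$. Let $Q_t$ be the law of a pair tilted by $e^{\theta(t)Y}$, where $\theta(t)$ is chosen so that $Q_tY=0$. By (5.1) and the implicit function theorem, $\theta(t)$ is smooth and $\theta(0)=\theta$.

By (5.1), $\sqrt{g_\pm}$ has a derivative in $L^2$, and the tilts are differentiable in $L^2$ by dominated convergence. Hence $Q_t$ is differentiable in quadratic mean at zero. Its score is
$$\dot q=\sigma(1,\xi_+)+\sigma(-1,\xi_-),\qquad \sigma=x\ell(\xi)+c(\xi)+\theta'(0)x\xi-a(x),$$
where $a$ centers $\sigma$ in each group.

Differentiating $Q_tY=0$ gives $Q_0[\dot qY]=0$, that is, $G[\sigma x\xi]=0$. So $\sigma$ is the residual in the definition of $J_c$, and $Q_0\dot q^2=2J_c$.

*The selected law.* Relative to $Q_t^{\otimes n/2}$, the selected law has density $e^{-\theta(t)S}1_{\{S>0\}}/\nu_n(t)$. By (5.1), the densities and third moments of $Y$ under $Q_t$ are uniformly bounded for small $t$. Put $\varsigma^2=Q_0Y^2$. The local limit theorem gives
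$$\nu_n(t_n)\sim(\theta\varsigma\sqrt{\pi n})^{-1}\quad\text{whenever }t_n\to0.$$
Undoing the tilt yields (A3). The same theorem gives $S=O_{\tilde{\mathbb P}}(1)$.

Fix $\lambda\in(0,1)$ and take a fraction $\lambda$ of the pairs, with sum $S_\lambda$. Apply the local limit theorem to the other pairs. Relative to the $Q_0$-product measure, the selected law of the chosen pairs has density
$$(1-\lambda)^{-1/2}\exp\Big\{-\frac{S_\lambda^2}{(1-\lambda)n\varsigma^2}\Big\}+o(1),\tag{D.2}$$
uniformly. This density is bounded, so convergence in probability transfers from $Q_0$ to $\tilde{\mathbb P}$ on each half of the sample. Adding the two halves gives $\hat P\Rightarrow G$ and
$$\log\frac{d\tilde{\mathbb P}_{s,c}}{d\tilde{\mathbb P}}=\frac s{\sqrt n}\sum_i\dot q_i-\frac{s^2}2J_c+o_{\tilde{\mathbb P}}(1).$$
Here we also used $\{\theta(s/\sqrt n)-\theta\}S\to0$ and $\nu_n(s/\sqrt n)/\nu_n(0)\to1$.

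Under $Q_0$, the normalized sum of $\dot q_i$ over the chosen pairs is asymptotically independent of $S_\lambda/\sqrt n$. By (D.2), its limit under $\tilde{\mathbb P}$ is still $\mathcal N(0,\lambda J_c)$. For $\lambda\ge1/2$, the normalized sum over the other pairs has second moment at most $C(1-\lambda)$, again by (D.2). Letting $\lambda\uparrow1$ proves local asymptotic normality. Contiguity extends $\hat P\Rightarrow G$ to every $\tilde{\mathbb P}_{s,c}$.

*The information.* Since $C_c^\infty$ is dense in $L^2(g_++g_-)$, we have $\inf_cJ_c=J(G)$. Put $\psi=\ell-a-\gamma\xi$. Pointwise in $\xi$,
$$\min_{c\in\mathbb R}\tfrac12\{(\psi-c)^2g_++(\psi+c)^2g_-\}=\psi^2\frac{2g_+g_-}{g_++g_-},$$
which proves (5.2). The minimum is attained only at
$$c=\psi\,\frac{g_+-g_-}{g_++g_-}=\psi\tanh(\theta\xi-c_1),\qquad c_1=\tfrac12\{\Lambda(\theta)-\Lambda(-\theta)\}.$$
The definition of $J_0$ allows only constant $c$. So $J_0=J(G)$ would make $\psi\tanh(\theta\xi-c_1)$ constant for some $a$ and $\gamma$. Since $\psi$ is locally square integrable, the constant must be zero. Then $\ell$ is affine and $f$ is Gaussian, which is excluded. This completes (a) and (b).

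*Part (c).* By contiguity, the bound on the length holds under every $\tilde{\mathbb P}_{s,c}$. The midpoint $T_n$ of the interval thus satisfies
$$\limsup_n\tilde{\mathbb P}_{s,c}\big(|\sqrt n(T_n-\beta)-s|>l\big)\le\epsilon\quad\text{for all }s,c.$$
Apply the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) with the loss $1_{\{|\cdot|>l\}}$. It states that
$$\sup_{F\text{ finite}}\liminf_n\max_{s\in F}\tilde{\mathbb P}_{s,c}\big(|\sqrt n(T_n-\beta)-s|>l\big)\ge2\{1-\Phi(l\sqrt{J_c})\}.$$
Hence $l\sqrt{J_c}\ge\Phi^{-1}(1-\epsilon/2)$ for every $c$. Taking the infimum over $c$ gives the lower bound. Attainment follows from Theorems 3 and 4, Remark 1 and part (a). ∎
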